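# How Much Ridge Can a Gaussian Mirror Take? A Sharp Penalty Threshold for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Gaussian mirror (G²M) of Shen and Zhao is analyzed for least squares, but most of its simulations use ridge regression. We determine how far this substitution can go. We consider Gaussian designs with well-conditioned covariance and $p/n\to\gamma<1$, unit Gaussian noise, and nonzero effects $\pm\delta$ with independent fair signs. Let $\mu$ be the least-squares z-score of such an effect on the most collinear feature allowed. There is an explicit critical penalty $\lambda_*$. For every fixed $\lambda\le\lambda_*$, the number of false selections at nominal level $q$ is at most $(1+4\min\{1,\mu^{-2}\})q$ times the number of selections, plus $o_P(p)$. For every $\lambda>\lambda_*$ and every $q$, some design in the class has false discovery rate (FDR) arbitrarily close to one. Rescaling the mirror noise helps little. On designs with equal least-squares variances, any penalty and constant rescaling that avoid this breakdown raise the squared z-score by at most $2/(1-\gamma)^2$. The constant 2 is sharp at $\gamma=0$.

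## 1 Introduction

Feature selection with FDR control often compares each feature with an artificial control. Knockoffs [1, 5] build controls that imitate the correlations of the design. The Gaussian mirror [14] uses pure noise, scaled so that its least-squares coefficient behaves like that of a null feature.

Shen and Zhao [12] refine the mirror with a variance-dependent statistic, G²M. Their theory concerns least squares, yet they observe that ridge fits keep the FDR low and raise the power. In one setting of their Table 1, power rises from 0.36 to 0.67. They call this surprising and use ridge in their remaining simulations.

Ridge has two opposing effects. A null feature that is correlated with others is shrunk more than the noise column, which makes the mirror conservative. It also absorbs signal from its neighbors, which does the opposite. We find exactly when the first effect compensates for the second in variance, for every Gaussian design in the class of Section 3.1. This gives two results.

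- **A sharp threshold (Theorem 3.4).** Up to $\lambda_*$, the false discovery proportion (FDP) is asymptotically within an explicit factor of $q$ whenever a positive fraction of features is selected. Beyond $\lambda_*$, the worst-case FDR is one.
- **A ceiling on the gain (Theorem 3.5).** Suppose $p/n\to0$ and the least-squares variances are equal. Over all penalties and constant rescalings that avoid breakdown, the supremum of the attainable z-score is exactly $\sqrt{\mu^2+2}$.

## 2 Related Work

### 2.1 Gaussian Mirror and G²M

For feature $j$, draw $z_j\sim N(0,I_n)$ and set $c_j=\|P_{\perp-j}x_j\|/\|P_{\perp-j}z_j\|$, where $P_{\perp-j}$ projects off the columns of $X_{-j}$. Put $x_j^\pm=x_j\pm c_jz_j$. We call the following fit the *ridge mirror*:
$$
(\hat\beta_j^+,\hat\beta_j^-,\hat b)=\arg\min\ \|y-x_j^+b^+-x_j^-b^--X_{-j}b\|^2+\lambda\{(b^+)^2+(b^-)^2+\|b\|^2\}.
$$
The case $\lambda=0$ is the method of [14]. Write $U_j=\hat\beta_j^++\hat\beta_j^-$ and $V_j=\hat\beta_j^+-\hat\beta_j^-$. Then
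$$
\operatorname{sign}(\hat\beta_j^+\hat\beta_j^-)=\operatorname{sign}(|U_j|-|V_j|),\qquad |\hat\beta_j^+|+|\hat\beta_j^-|=|U_j|\vee|V_j|.
$$
The sum statistic [6, 10] is the product of these two quantities. G²M replaces the second by a function of $|\hat\beta_j^\pm|$ and their least-squares variances [12, Eq. (3)].

Given statistics $W_j$, the selected set is $\hat S=\{j:W_j\ge\tau_q\}$. Here $\tau_q$ is the smallest positive $t\in\{|W_j|\}$ such that
$$
1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}.\tag{1}
$$
If there is no such $t$, nothing is selected.

### 2.2 Penalized Fits and Known Limits

Xing et al. [14] prove asymptotic FDR control for least squares and for least squares after lasso selection. Ke et al. [10] analyze the power of the least-squares mirror. Ridge mirrors appear numerically in [12] and [8]. We know of no earlier validity theorem or penalty threshold for them.

Zhang [15] shows that rule (1) can fail under dependence even when every null statistic is symmetric. The failure here has a different cause: the counts in (1) obey a law of large numbers, but symmetry is lost. Li and Fithian [11] prove power ceilings for fixed-X knockoffs, a class that does not contain the ridge mirror.

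### 2.3 Connection with Ridge Theory

Gaussian approximations for ridge estimators are known [2, 9], as are the trace formulas we use [7]. We include a short derivation of the version needed here, based on the one-direction conditioning of Bellec and Zhang [2]. The leakage of signal into null ridge coefficients is familiar from Bühlmann [4]. Our threshold resembles Theobald's condition $\lambda<2/\|\beta\|^2$ for ridge to improve estimation [13], with one effect size in place of the full norm. Lemma 3.2 is a smoothed relative of the Rademacher–Gaussian tail comparison of [3].

## 3 Method

This section states the results. Proofs are in Appendix A.

- Section 3.2 gives the limiting form of the mirror coefficients.
- Section 3.3 identifies the critical penalty.
- Section 3.4 bounds the gain in power.

### 3.1 Notation

Fix $\gamma\in[0,1)$ and $g,\delta,\lambda>0$. A sequence of models $y=X\beta+\epsilon$ is **admissible** if:

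- $p\to\infty$ and $p/n\to\gamma$.
- The rows of $X$ are i.i.d. $N(0,\Sigma/n)$. The eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, which may depend on the sequence.
- Every conditional variance $g_j=1/(\Sigma^{-1})_{jj}$ is at least $g$.
- On a deterministic set $S_1$, the $\beta_j=\pm\delta$ have independent fair signs. On its complement $S_0$, they vanish.
- $\epsilon\sim N(0,I_n)$, and $X,\beta,\epsilon,z_1,\dots,z_p$ are independent.

It is **balanced** if, in addition, all $g_j=g$ and $\Sigma$ has constant diagonal. Write $\bar\Phi=1-\Phi$ and
$$
\mu=\delta\sqrt{(1-\gamma)g},\qquad r=\frac{\lambda}{2(1-\gamma)g}.
$$

We allow $V_j$ to be replaced by $kV_j$ for a constant $k>0$, with $k=1$ unless stated otherwise. We consider statistics satisfying, uniformly in $j$,
$$
W_j=\operatorname{sign}(|U_j|-|V_j|)\,F(g_j,|U_j|\vee|V_j|)+o_P(1),\tag{2}
$$
where $F\ge0$ is continuous and strictly increasing in its second argument.

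The sum statistic has this form. So does Algorithm 1 of [12] when its fitting step is replaced by ridge. Its two variances $\|P_{\perp-j}x_j^\pm\|^{-2}$ both equal $1/\{2(1-\gamma)g_j\}+o_P(1)$. At equal variances, its magnitude is $Ae^{\kappa x}+Be^{-\kappa x}$ with $A>B>0$, $\kappa>0$ and $x=|U_j|\vee|V_j|$.

We say the procedure **breaks down** if, for all $q,\eta\in(0,1)$, there are a balanced sequence and a constant $c_0>0$ such that
$$
\mathbb P\big(|\hat S|\ge c_0p,\ \ |\hat S\cap S_0|\ge(1-\eta)|\hat S|\big)\to1 .
$$

### 3.2 A Limiting Form of the Ridge Mirror Coefficients

Let $M=\lambda(XX^\top+\lambda I)^{-1}$, so that $My$ is the ordinary ridge residual. For $m,\rho>0$, define
$$
Q=\lambda(m\Sigma+\lambda I)^{-1},\quad a^{(j)}=\frac{Qe_j}{Q_{jj}},\quad s_j=a^{(j)\top}\Sigma a^{(j)},\quad d_j=\sum_{l\ne j}(a^{(j)}_l)^2,
$$
$$
\Psi(s,d)=\frac{\rho^2s+\lambda^2\delta^2d}{(\lambda/2+ms+\lambda d)^2}.
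$$
With $Z_j$ standard normal and independent of $\beta$, put
$$
\bar U_j=\frac{(ms_j+\lambda d_j)\beta_j-\lambda\sum_{l\ne j}a^{(j)}_l\beta_l+\rho\sqrt{s_j}\,Z_j}{\lambda/2+ms_j+\lambda d_j}.\tag{3}
$$
Let $\bar V_j\sim N(0,k^2\Psi(g_j,0))$ be independent of $(\beta,Z_j)$. Define $\bar W_j$ from $(\bar U_j,\bar V_j)$ by (2), without the error term.

**Proposition 3.1.** *Every admissible sequence has a subsequence along which $\operatorname{tr}M/n\to m$ and $\|My\|^2/n\to\rho^2$ in probability, for constants $m,\rho>0$, and*
$$
\operatorname{tr}Q/p\to w,\qquad \operatorname{tr}(Q-Q^2)/p\to w',\qquad |S_1|/p\to\pi .
$$
*Along any such subsequence:*

*(a) $m=1-\gamma+\gamma w$, $\ 0<w\le\lambda/(\lambda+mg)$, $\ w'\le w(1-w)$, and*
$$
0\le\rho^2-\frac{m^2}{m+\gamma w'}\le\frac{\gamma\pi\lambda\delta^2}{4}.
$$

*(b) For deterministic index sets $J$ and either sign,*
$$
\sup_{t>0}\Big|\#\{j\in J:\pm W_j\ge t\}-\sum_{j\in J}\mathbb P(\pm\bar W_j\ge t)\Big|=o_P(p).
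$$

Given $\beta_j$, the variance of $\bar U_j$ is at most $\Psi(s_j,d_j)$. The question is therefore whether $(g_j,0)$ maximizes $\Psi$.

### 3.3 The Critical Penalty

The first lemma turns a comparison of variances into a comparison of tails.

**Lemma 3.2.** *Let $C=\exp\{\lambda^2\delta^2/(2\rho^2g)\}$, and suppose $\Psi(s_j,d_j)\le k^2\Psi(g_j,0)$. Then the density of $\bar U_j-\mathbb E[\bar U_j\mid\beta_j]$ is at most $C$ times a centered normal density of variance at most $\operatorname{Var}\bar V_j$. If $j\in S_0$, then*
$$
\mathbb P(\bar W_j\ge t)\le(2C-1)\,\mathbb P(\bar W_j\le-t)\qquad\text{for all }t>0 .
$$

For the converse, define
$$
m(w)=1-\gamma+\gamma w,\qquad h(w)=\frac{m(w)^2}{1-\gamma(1-w)^2}\ \ge 1-\gamma .
$$
Let $w_\lambda\in(0,1)$ solve $g\,w\,m(w)=\lambda(1-w)$. Proposition 3.1(a) implies
$$
m=m(w),\qquad 0<w\le w_\lambda,\qquad \rho^2\ge h(w).\tag{4}
$$

**Lemma 3.3.** *Let $0<w\le w_\lambda$, $s_1\ge g$ and $0\le\alpha^2\le1/2$. If $\Psi(s_1,\alpha^2)>k^2\Psi(g,0)$ at $(m,\rho^2)=(m(w),h(w))$, then the procedure breaks down.*

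Let $\lambda_*$ be the largest $\lambda$ such that
$$
\lambda\le2(1-\gamma)g\qquad\text{and}\qquad\lambda\delta^2\Big(\frac{\lambda}{2g}+m(w)\Big)\le2h(w)\quad\text{for all }w\in[0,w_\lambda].\tag{5}
$$
Since $w_\lambda$ increases with $\lambda$, condition (5) holds exactly on $(0,\lambda_*]$. Taking $w=0$ shows that it implies
$$
r\le1,\qquad r(1+r)\mu^2\le1,\qquad\lambda\delta^2<2.\tag{6}
$$
When $\gamma=0$,
$$
\lambda_*=g\min\Big\{2,\ \sqrt{1+4/\mu^2}-1\Big\}.
$$

**Theorem 3.4.** *Let $k=1$ and let the statistics satisfy (2).*

*(a) If $\lambda\le\lambda_*$, then for every $q$ and every admissible sequence,*
$$
|\hat S\cap S_0|\le(1+4r)\,q\,|\hat S|+o_P(p),\qquad r\le\min\{1,\mu^{-2}\}.
$$

*(b) If $\lambda>\lambda_*$, the procedure breaks down.*

### 3.4 A Ceiling on Power

For $j\in S_1$, define the effective z-score
$$
\mu_j=|\mathbb E[\bar U_j\mid\beta_j]|\big/\operatorname{sd}(\bar V_j).
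$$
It measures the signal against the noise that sets the threshold in (1). On a balanced sequence, its least-squares counterpart is $\mu$.

**Theorem 3.5.** *(a) Let $\lambda,k>0$. If the procedure does not break down, then on every balanced sequence, for all limits in Proposition 3.1 and all $j\in S_1$,*
$$
\mu_j^2\le\mu^2+\frac{2}{(1-\gamma)^2}.
$$

*(b) Let $\gamma=0$, $\lambda=2/\delta^2$ and $k=(g+\lambda/2)/\sqrt{g(g+\lambda)}$. On every balanced sequence,*
$$
|\hat S\cap S_0|\le(2e^{2/\mu^2}-1)\,q\,|\hat S|+o_P(p).
$$
*On suitable balanced sequences, all the $\mu_j^2$ are arbitrarily close to $\mu^2+2$.*

For sparse signals this bounds the power $\mathbb E|\hat S\cap S_1|/|S_1|$ itself.

**Corollary 3.6.** *Fix $\gamma,g,q$ and $b\ne0$, and let $k=1$. For small $\pi>0$, choose $\delta$ so that $\mu=\bar\Phi^{-1}(\pi)+b$. Let $\mathcal P(\pi)$ be the supremum of the upper limit of the power, over $0<\lambda\le\lambda_*$ and balanced sequences with $|S_1|/p\to\pi$. As $\pi\to0$,*
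$$
\limsup\mathcal P(\pi)\le\Phi(b)\quad\text{if }b<0,\qquad\qquad \mathcal P(\pi)\to1\quad\text{if }b>0 .
$$

Thresholding the least-squares z-score at $\bar\Phi^{-1}(\pi)$ has limiting power $\Phi(b)$. In this regime, a penalty below $\lambda_*$ can steepen the power curve but cannot lower the signal strength at which it reaches one half.

## 4 Examples

### 4.1 The Autoregressive Setting

The Gaussian simulation of [12] with correlation 0.7 has $n=200$ and $p=100$. In our scaling, $g\approx0.34$ and $\delta=100/15$, so $\mu\approx2.8$. Evaluating (5) gives $\lambda_*\approx0.037$, or about 7 when columns have squared norm $n$. This is an asymptotic formula evaluated at a finite size. A larger penalty may be harmless on this particular design, but it fails on another with the same $\gamma$, $g$ and $\delta$.

### 4.2 An Orthogonal Design

Theorem 3.4(a) does not extend to all fixed designs. Take $X^\top X=I_p$, $\gamma>0$, $\beta=0$ and any $0<\lambda\le2$. Put $w=\lambda/(1+\lambda)$. Then $m=m(w)$, $\rho^2=1-\gamma+\gamma w^2<m$, and $nc_j^2\to1/(1-\gamma)$.

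Step 3 of Appendix A.1 still applies. Up to $o_P(1)$, the pairs $(U_j,V_j)$ are i.i.d. with independent centered normal coordinates. With $a=m/(1-\gamma)>1$, their variances satisfy
$$
\operatorname{Var}V=\frac{\rho^2/(1-\gamma)}{(\lambda/2+a)^2}<\frac{a}{(\lambda/2+a)^2}<\frac1{(\lambda/2+1)^2}=\operatorname{Var}U .
$$
Hence (1) holds at a large fixed threshold with probability tending to one, and the FDR tends to one.

## 5 Conclusion

For Gaussian designs with random $\pm\delta$ effects, the ridge mirror has a window of penalties in which shrinkage offsets leakage. The window ends abruptly at $\lambda_*$. On balanced designs, penalties that avoid breakdown add only a bounded amount to the squared z-score.

**Limitations.** Theorem 3.4(a) has the factor $1+4r$, and we do not determine the best factor. It does not control the FDP when only $o(p)$ features are selected. The constant in Theorem 3.5(a) is proved sharp only for $\gamma=0$. We do not treat the lasso, $p\ge n$, data-dependent penalties, or the k-means version of G²M.

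## A Proof

We repeatedly use
$$
\lambda/Q_{jj}=\lambda+ms_j+\lambda d_j,\qquad s_j\ge g_l\,(a^{(j)}_l)^2\quad\text{for all }l.\tag{7}
$$
The identity follows from $(m\Sigma+\lambda I)a^{(j)}=\lambda e_j/Q_{jj}$ and $a^{(j)}_j=1$. The inequality is Cauchy–Schwarz. In particular, $s_j\ge g_j$.

### A.1 Proposition 3.1

All estimates below hold for arbitrary sequences of indices, and hence uniformly in the indices.

**Step 1: traces.** Put $\hat Q=\lambda(X^\top X+\lambda I)^{-1}$. For $l=1,2$ we have $\operatorname{tr}M^l=n-p+\operatorname{tr}\hat Q^l$. Also,
$$
\mathbb E[\|My\|^2\mid X]=\operatorname{tr}M^2+\lambda\delta^2\sum_{j\in S_1}(\hat Q-\hat Q^2)_{jj}.\tag{8}
$$
Replacing one row of $X$ changes $\hat Q$ and $\hat Q^2$ by matrices of rank at most 4 and norm at most 1. By the Efron–Stein inequality, these traces and (8) have variance $O(n)$.

Given $X$, $\|My\|^2$ is a quadratic form in $(\beta,\epsilon)$ with bounded operator norm, because $\|MX\|\le\sqrt\lambda/2$. Its conditional variance is therefore also $O(n)$. The subsequence exists by compactness, and $m,\rho^2\ge1-\gamma$.

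**Step 2: ordinary ridge.** Let $\hat\beta$ be the ordinary ridge estimator and $\hat\epsilon=My$, so that $\lambda\hat\beta=X^\top\hat\epsilon$. Fix a deterministic $a$ with $a^\top\Sigma a=1$. Set
$$
\xi=Xa\sim N(0,I_n/n),\qquad X^0=X-\xi(\Sigma a)^\top .
$$
Then $X^0$ is independent of $\xi$. Let $M^0$ be the analogue of $M$ for $X^0$, and put
$$
\hat\epsilon^0=M^0(X^0\beta+\epsilon),\qquad A=\xi^\top\hat\epsilon=\lambda a^\top\hat\beta,\qquad\Delta=a^\top\Sigma(\hat\beta-\beta).
$$
Substituting $\lambda\hat\beta=X^{0\top}\hat\epsilon+A\Sigma a$ into $\hat\epsilon=X^0(\beta-\hat\beta)+\epsilon-\Delta\xi$ gives
$$
\hat\epsilon=\hat\epsilon^0-(A/\lambda)M^0X^0\Sigma a-\Delta M^0\xi .\tag{9}
$$
By independence, $\xi^\top M^0X^0\Sigma a=o_P(1)$. Since $M-M^0$ has rank at most 2, we also have $\xi^\top M^0\xi=m+o_P(1)$. Multiplying (9) by $\xi^\top$ yields
$$
(1+o_P(1))A+(m+o_P(1))\Delta=\xi^\top\hat\epsilon^0.\tag{10}
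$$

Given $X$, the vector $\hat\beta$ is centered with covariance at most $(\delta^2+1/(4\lambda))I$. Thus $A,\Delta=O_P(1)$, and (9) gives $\|\hat\epsilon^0\|/\sqrt n\to\rho$. The right side of (10) is then $\rho Z+o_P(1)$, where $Z$ is standard normal and independent of $\beta$. Taking $a$ proportional to $Qv$ for a unit vector $v$, we obtain
$$
v^\top\hat\beta=v^\top(I-Q)\beta+(\rho/\lambda)\|\Sigma^{1/2}Qv\|\,Z+o_P(1).
$$
So linear functionals of $\hat\beta$ have asymptotically the same laws as those of
$$
\bar\beta=(I-Q)\beta+(\rho/\lambda)Q\Sigma^{1/2}\zeta,\qquad\zeta\sim N(0,I_p).\tag{11}
$$
The Gaussian term has covariance $\rho^2(Q-Q^2)/(m\lambda)$. By (7), $\bar\beta_j/(1-Q_{jj}/2)$ is the variable $\bar U_j$ of (3).

Identity (10) also holds for the noiseless response $Xe_j$. In that case $A$, $\Delta$ and $\|\hat\epsilon^0\|$ are bounded, so its right side is $o_P(1)$. This gives $\hat Q_{jj}=Q_{jj}+o_P(1)$.

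**Step 3: the mirror fit.** It suffices to take $k=1$. Let $M_j$ be the analogue of $M$ for $X_{-j}$. The penalty on the pair is $\lambda(U_j^2+V_j^2)/2$. Minimizing over the other coefficients leaves
$$
\begin{pmatrix}\lambda/2+x_j^\top M_jx_j&c_jx_j^\top M_jz_j\\ c_jx_j^\top M_jz_j&\lambda/2+c_j^2z_j^\top M_jz_j\end{pmatrix}\binom{U_j}{V_j}=\binom{x_j^\top M_jy}{c_jz_j^\top M_jy}.
$$
Here $nc_j^2=g_j+o_P(1)$, since it is $g_j$ times a ratio of $\chi^2_{n-p+1}$ variables. The off-diagonal entry is $o_P(1)$, and $z_j^\top M_jz_j/n\to m$. Ordinary ridge satisfies
$$
\hat Q_{jj}=\frac{\lambda}{\lambda+x_j^\top M_jx_j},\qquad\hat\beta_j=\frac{x_j^\top M_jy}{\lambda+x_j^\top M_jx_j},\qquad M_jy=\hat\epsilon+\hat\beta_jM_jx_j .
$$
Hence
$$
U_j=\frac{\hat\beta_j}{1-\hat Q_{jj}/2}+o_P(1),\qquad V_j=\sqrt{\Psi(nc_j^2,0)}\;\zeta_j'+o_P(1).
$$
The variables $\zeta'_j=z_j^\top\hat\epsilon/\|\hat\epsilon\|$ are i.i.d. standard normal and independent of $(X,\beta,\epsilon)$.

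**Step 4: counts.** Let $\phi$ be a complex exponential on $\mathbb R^3$. Apply Steps 2 and 3 to pairs of indices. The first two moments of $p^{-1}\sum_{j\in J}\phi(g_j,U_j,V_j)$ then agree, up to $o(1)$, with those of the same average for $(\bar U_j,\bar V_j)$, built from (11) and $\zeta'$.

The vector $(\bar U,\bar V)$ is a linear image of $(\beta,\zeta,\zeta')$ with bounded operator norm. Its average therefore has gradient of norm $O(p^{-1/2})$, and second derivative $O(1/p)$ in each $\beta_l$. The Efron–Stein and Gaussian Poincaré inequalities bound its variance by $O(1/p)$.

Along any further subsequence on which the averaged laws of $(g_j,\bar U_j,\bar V_j)$ converge, the empirical measures thus converge in probability to the same limit. The pairs $(\bar U_j,\bar V_j)$ have uniformly bounded densities. So the map in (2) is continuous almost everywhere under the limit, and its image has no atoms. Distribution functions then converge uniformly, which proves (b).

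**Step 5: the constants.** Summing $\hat Q_{jj}=Q_{jj}+o_P(1)$ gives the formula for $m$. The upper bound on $w$ follows from (7), and $w>0$ because $\Sigma$ is bounded. The bound on $w'$ is Jensen's inequality.

Let $m_2$ be a subsequential limit of $\operatorname{tr}M^2/n$. Apply Step 2 to the same design with $\beta=0$, for which $\rho^2=m_2$ and $\lambda\mathbb E\|\hat\beta\|^2=\mathbb E\operatorname{tr}(M-M^2)$. Second moments converge, since each $\hat\beta_j$ is conditionally normal with bounded variance. Thus $m-m_2=\gamma m_2w'/m$, that is, $m_2=m^2/(m+\gamma w')$. Now (8) and $0\preceq\hat Q-\hat Q^2\preceq I/4$ finish (a). ∎

### A.2 Lemma 3.2

**One random sign.** Let $\xi$ be a fair sign and $u=b^2/\sigma^2$. The ratio of the density of $\sigma Z+b\xi$ to that of $N(0,\sigma^2+b^2)$, evaluated at $x$, is
$$
\sqrt{1+u}\;e^{-u/2}\cosh(y)\,e^{-y^2/(2(1+u))},\qquad y=bx/\sigma^2 .
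$$
Let $\psi(u)=\max_y\{\log\cosh y-y^2/(2(1+u))\}$, so $\psi(0)=0$. For $u>0$, the positive maximizer has $t:=\tanh y=y/(1+u)$, and $\psi'(u)=t^2/2$. Moreover,
$$
u=\sum_{i\ge1}\frac{t^{2i}}{2i+1}\ge\frac{t^2/3}{1-3t^2/5},\qquad\text{so}\qquad t^2\le\frac{3u}{1+9u/5}\le\frac{u(3+2u)}{(1+u)^2}.
$$
Integrating gives $\psi(u)\le\frac u2-\frac12\log(1+u)+\frac{u^2}{2(1+u)}$. The logarithm of the density ratio is therefore at most
$$
\frac{u^2}{2(1+u)}=\frac{b^2}{2}\Big(\frac1{\sigma^2}-\frac1{\sigma^2+b^2}\Big).
$$

**Many signs.** Pointwise bounds between densities survive convolution. Add the terms of $\sigma Z+\sum_lb_l\xi_l$ one at a time. After bounding each factor $b_l^2$ by the maximum, the estimates telescope. The density is thus at most $\exp\{\max_lb_l^2/(2\sigma^2)\}$ times the normal density of the same variance.

In the numerator of (3), $\sigma^2=\rho^2s_j$ and $|b_l|\le\lambda\delta|a_l^{(j)}|$. By (7), this factor is at most $C$. The variance of the noise in $\bar U_j$ is at most $\Psi(s_j,d_j)$, so the first claim follows.

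**Tails.** For $j\in S_0$, let $T(x)=\mathbb P(|\bar V_j|\ge x)$, and let $G$ be the distribution function of $T(|\bar U_j|)$. We have shown that $G(v)\le\min\{1,Cv\}$.

A threshold on $|\bar W_j|$ is a threshold $x\ge0$ on $|\bar U_j|\vee|\bar V_j|$. With $u=T(x)$, the positive and negative tails are
$$
P_+=(1-u)G(u)+\int_0^uG,\qquad P_-=\int_0^u(1-G).
$$
If $u\le1/C$, then $P_+\le Cu(1-u/2)$ and $P_-\ge u(1-Cu/2)$. If $u\ge1/C$, then $P_+\le1-1/(2C)$ and $P_-\ge1/(2C)$. In both cases,
$$
P_+\le(2C-1)P_-,\qquad P_-\ge T(x)/(2C).\tag{12}
$$
∎

### A.3 Lemma 3.3

**Part I: balancing a covariance.** Let $\Sigma_0$ be positive definite with $(\Sigma_0^{-1})_{ii}\le1/g$, and let $D$ be its largest diagonal entry. For even $N$, let $P_1$ and $P_2$ project onto the all-ones and alternating-sign vectors in $\mathbb R^N$. Define
$$
\Sigma_N=\Sigma_0\otimes(I-P_1-P_2)+\operatorname{diag}(u)\otimes P_1+\operatorname{diag}(v)\otimes P_2,
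$$
where $u_i,v_i>0$ solve
$$
u_i+v_i=ND-(N-2)(\Sigma_0)_{ii},\qquad u_i^{-1}+v_i^{-1}=N/g-(N-2)(\Sigma_0^{-1})_{ii}.
$$
Solutions exist because the right sides are positive with product at least $4(\Sigma_0)_{ii}(\Sigma_0^{-1})_{ii}\ge4$. The diagonals of $\Sigma_N$ and $\Sigma_N^{-1}$ equal $D$ and $1/g$. Repeating $\Sigma_N$ in independent blocks gives a balanced sequence.

Each row of $Q(\Sigma_N)-Q(\Sigma_0)\otimes I_N$ has norm at most $\sqrt{2/N}$. By (11), as $N\to\infty$, the law of each $\bar U_j$ approaches the one computed from $\Sigma_0$. The convergence is uniform for $(m,\rho)$ in compact subsets of $(0,\infty)^2$. Every $\bar V_j$ has variance $k^2\Psi(g,0)$.

**Part II: the base design.** Put $s_0=\lambda(1-w)/(w\,m(w))\ge g$. Let $H$ be a $K\times K$ orthogonal matrix with entries $\pm K^{-1/2}$, and let $\pi$ be the reciprocal of an integer. Let $\Sigma_0$ be the covariance of three groups of features:

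- $K$ signal features $x_S\sim N(0,sI)$;
- $K$ exposed nulls $x_E=\alpha Hx_S+\sqrt{s_1}\,\xi$, with $\xi$ independent standard normal;
- $(1/\pi-2)K$ independent bulk nulls of variance $s_0$.

The diagonal entries of $\Sigma_0^{-1}$ are $1/s+\alpha^2/s_1$, $1/s_1$ and $1/s_0$. Thus Part I applies when $s\ge2g$.

On the first two groups, $Q(\Sigma_0)$ has scalar diagonal blocks and off-diagonal blocks proportional to $H^\top$ and $H$. The vector $a^{(j)}$ minimizes
$$
ms\|a_S+\alpha H^\top a_E\|^2+ms_1\|a_E\|^2+\lambda\|a\|^2\qquad\text{subject to }a_j=1 .
$$
For an exposed null, $a_E=e_j$ and $a_S=-\alpha\frac{ms}{ms+\lambda}H^\top e_j$. So $\operatorname{Var}\bar U_j$ does not depend on $K$ and tends to $\Psi(s_1,\alpha^2)$ as $s\to\infty$. By the central limit theorem, $\bar U_j$ becomes normal as $K\to\infty$.

A signal feature receives no contribution from other signals. Given $\beta_j$, its $\bar U_j$ is normal with mean at most $\delta$ in absolute value. As $s\to\infty$, we have $(s_j,d_j)\to(s_1/\alpha^2,1/\alpha^2)$ if $\alpha\ne0$, and $s_j\to\infty$ if $\alpha=0$. In both cases its conditional variance tends to
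$$
\frac{\alpha^2\rho^2s_1}{(\alpha^2\lambda/2+ms_1+\lambda)^2}\le\tfrac12\Psi(s_1,\alpha^2).
$$
Fix a large $s$ and a compact neighborhood $\mathcal N$ of $(m(w),\sqrt{h(w)})$. We can do this so that, throughout $\mathcal N$, the exposed variance strictly exceeds both the signal's conditional variance and $k^2\Psi(g,0)$.

At least a fraction $(1-2\pi)(1-2/N)$ of the eigenvalues of $\Sigma_N$ equal $s_0$. The equation $m=1-\gamma+\gamma\lambda/(\lambda+ms_0)$ has the unique positive solution $m(w)$. By Proposition 3.1(a), all subsequential limits $(m,\rho)$ therefore lie in $\mathcal N$ when $\pi$ is small and $N$ is large, whatever $K$ is.

**Part III: the threshold.** First use the limiting laws for $K,N\to\infty$. Let $T_B(x)$, $T_E(x)$ and $T_S(x)$ denote $\mathbb P(|\bar U|>|\bar V|,\ |\bar U|\ge x)$ for bulk, exposed and signal features. The strict variance inequalities give, uniformly on $\mathcal N$,
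$$
T_S(x)/T_E(x)\to0,\qquad\mathbb P(|\bar V|\ge x)/T_E(x)\to0\qquad(x\to\infty).
$$
Make the following choices in order, each valid throughout $\mathcal N$.

1. Choose $x_0$ with $T_S\le\frac\eta2T_E$ on $[x_0,\infty)$.
2. Choose $\pi$ small enough for Part II, with $\pi\le\frac\eta2(1-2\pi)T_B(x_0)$.
3. Choose $x_1$ with $\mathbb P(|\bar V|\ge x_1)\le\frac q2\pi T_E(x_1)$.

The first two choices give
$$
\pi T_S(x)\le\tfrac\eta2\{(1-2\pi)T_B(x)+\pi T_E(x)\}\qquad\text{for all }x\ge0 .
$$
On $[0,x_1]$, the expression in braces is bounded away from zero. So we can fix $K$, and then $N$, such that this inequality on $[0,x_1]$ and the third choice both persist with $3/4$ in place of $1/2$.

Now let the number of blocks grow and apply Proposition 3.1(b). With probability tending to one, (1) holds at $t_1=F(g,x_1)$. On the same event, every set $\{j:W_j\ge t\}$ with $0<t\le t_1$ has at least $c_0p$ elements and at most $\eta$ times as many signals as nulls. The set $\hat S$ is one of these. ∎

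### A.4 Theorem 3.4

(a) It suffices to argue along the subsequences of Proposition 3.1. Put $L_j=\lambda/2+mg_j$. By (4), (5) and $g_j\ge g$,
$$
\frac1{g_j}\le\frac{2m}{L_j},\qquad\frac{\lambda\delta^2}{\rho^2g_j}\le\frac2{L_j}.
$$
With $\theta=\{m(s_j-g_j)+\lambda d_j\}/L_j\ge0$, it follows that
$$
\frac{\Psi(s_j,d_j)}{\Psi(g_j,0)}=\frac{1+(s_j-g_j)/g_j+\lambda^2\delta^2d_j/(\rho^2g_j)}{(1+\theta)^2}\le\frac{1+2\theta}{(1+\theta)^2}\le1 .
$$
Lemma 3.2 therefore applies. Again by (4) and (5),
$$
\log C\le\frac{\lambda}{\lambda/2+mg}\le\frac{2r}{1+r}\le\log(1+2r).
$$
If $\hat S$ is nonempty, Proposition 3.1(b) and (1) now give
$$
|\hat S\cap S_0|\le(1+4r)\,\#\{j:W_j\le-\tau_q\}+o_P(p)\le(1+4r)q|\hat S|+o_P(p).
$$

(b) One of the two conditions in (5) fails.

If the first fails, choose a small $w>0$ with $s_1:=\lambda/(2m(w))>g$. The function $s\mapsto\Psi(s,0)$ has its unique maximum at $s_1$. Lemma 3.3 applies with $\alpha=0$.

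If the second fails, by continuity it fails at some $w\in(0,w_\lambda]$. At $(m,\rho^2)=(m(w),h(w))$,
$$
\partial_d\log\Psi(g,0)=\frac{\lambda^2\delta^2}{\rho^2g}-\frac{2\lambda}{\lambda/2+mg}>0 .
$$
Lemma 3.3 applies with $s_1=g$ and small $\alpha>0$. ∎

### A.5 Theorem 3.5

(a) Let $w$ be the limit for the given sequence, and evaluate $\Psi$ at $(m(w),h(w))$. Since there is no breakdown, Lemma 3.3 forces $k^2\Psi(g,0)\ge\Psi(g,1/2)$. The actual $\rho^2$ is at least $h(w)$, so
$$
\operatorname{Var}\bar V_j\ge\frac{h(w)g+\lambda^2\delta^2/2}{(m(w)g+\lambda)^2}\ge\frac{(1-\gamma)g+\lambda^2\delta^2/2}{\{(1-\gamma)g+\lambda/(1-\gamma)\}^2}\ge\frac{\delta^2}{\mu^2+2/(1-\gamma)^2}.
$$
The second step uses $gw\le\lambda/(1-\gamma)$, and the third is Cauchy–Schwarz. By (3), $|\mathbb E[\bar U_j\mid\beta_j]|\le\delta$, which gives the claim.

(b) Here $m=\rho=1$ and $\operatorname{Var}\bar V_j=1/(g+\lambda)$. For $s\ge g$, the arithmetic–geometric mean inequality gives
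$$
\Psi(s,d)=\frac{s+2\lambda d}{(s+\lambda/2+\lambda d)^2}\le\frac1{s+\lambda}\le\frac1{g+\lambda}.
$$
Lemma 3.2 applies with $C=e^{2/\mu^2}$, and the bound on false selections follows as in A.4.

For attainment, balance the scalar covariance $\Sigma_0=s$ as in A.3. As $s,N\to\infty$, we have $Q_{jj}\to0$. Hence $\mu_j^2\to\delta^2(g+\lambda)=\mu^2+2$. ∎

### A.6 Corollary 3.6

Write $z=\bar\Phi^{-1}(\pi)$, and measure magnitudes in units of $\operatorname{sd}(\bar V_j)$. As $\pi\to0$, (6) gives $r\to0$, so $C\le1+2r\to1$. Theorem 3.4(a) rules out breakdown. By Theorem 3.5(a), $\mu_j\le\mu+o(1)$ uniformly.

Let $b<0$. Let $\nu(x)$ be the expected fraction of features that are null and have negative $\bar W_j$ of magnitude at least $x$. By (12), $\nu(x)\ge(1-\pi)\bar\Phi(x)/C+o(1)$ as $p\to\infty$. Any threshold satisfying (1) obeys
$$
\nu(x)\le q\{(2C-1)\nu(x)+\pi\}+o_P(1).
$$
For small $\pi$, it follows that with probability tending to one, $\bar\Phi(x)\le K_q\pi$ for a constant $K_q\ge1$. Hence $x\ge\bar\Phi^{-1}(K_q\pi)=z-o(1)$, which exceeds every $\mu_j$. The density bound of Lemma 3.2 limits the power to
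$$
C\{\bar\Phi(z-\mu-o(1))+\bar\Phi(z-o(1))\}\to\Phi(b).
$$

Let $b>0$. Fix $\lambda\le\lambda_*$ and balance $\Sigma_0=s$. As $s,N\to\infty$, the rows of $Q$ vanish, so $\bar U_j-\beta_j\to0$ in probability. Proposition 3.1(a) and (6) give $\rho^2\le m+\pi/2$. Therefore
$$
\frac{\delta}{\operatorname{sd}(\bar V_j)}\ge\frac{\delta\sqrt g\,m}{\sqrt{m+\pi/2}}\ge\mu(1-O(\pi))=z+b-o(1).
$$
At $x=z+b/2$, the negative fraction is at most $2\bar\Phi(x)=o(\pi)$. A fraction $1-o(1)$ of the signals is positive with magnitude above $x$. So (1) holds there, and the power tends to one. ∎
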